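# How Many Supplementary Trajectories Replace One Expert Trajectory over a Long Horizon?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline imitation learning with supplementary data adds cheap trajectories from a behavior policy to a small expert dataset. Li et al. (2023) showed that, once expert-like samples are correctly selected, $\mu$ such trajectories do the work of one expert trajectory, where $\mu$ is a coverage coefficient. Their tabular bound is quadratic in the horizon $H$. We determine what this exchange rate becomes in bounds that are linear in $H$. We assume exact selection, a deterministic expert in a finite class, a Markov behavior policy, and $S$ states with time-dependent transitions. For large $S$ and $H$, the best worst-case exchange rate is $\mu\kappa^\star$, where

$$\log\kappa^\star\asymp\min\Big\{S,\ \sqrt{\log H\cdot\log\big(2+S/\sqrt{\log H}\big)},\ \log H\Big\}.$$

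Their algorithm attains the upper bound. The lower bound holds for every learner and every $\mu\ge2$, even with known transitions and only two candidate experts. Thus a horizon-free exchange rate exists, but it must be exponential in $S$, and no rate polynomial in $S$ and $\log H$ is possible.

## 1. Introduction

Imitation learning (IL) trains a policy from demonstrations. Its simplest form, behavioral cloning (BC), fits the expert's actions by maximum likelihood. Given $N_{\mathrm E}$ trajectories of a deterministic expert, tabular BC has imitation gap $\mathcal O(SH^2/N_{\mathrm E})$ (Rajaraman et al., 2020). One factor of $H$ is the scale of the return. The other comes from learning a separate policy at each step. For a finite class $\Pi$ containing the expert, the gap is $\mathcal O(H\log|\Pi|/N_{\mathrm E})$ (Foster et al., 2024).

Since demonstrations are expensive, Li et al. (2023) add $N_{\mathrm S}$ trajectories of a behavior policy that covers the expert with coefficient $\mu$. Their method, ISW-BC, selects samples with a discriminator and clones them. When selection is correct, its tabular gap is $\mathcal O(SH^2/(N_{\mathrm E}+N_{\mathrm S}/\mu))$. They conjecture a bound for general classes that is again quadratic in $H$.

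One would hope to combine the two improvements into $H\log|\Pi|/(N_{\mathrm E}+N_{\mathrm S}/\mu)$. The obstacle is that coverage counts *visits*, whereas a learner needs *distinct trajectories*. A behavior policy may cover an informative state by returning to it many times within a few trajectories. The exchange rate is then $\mu\kappa$ for some factor $\kappa\le H$. We show that the logarithm of the best factor has the order of

$$\psi(S,H)=\min\Big\{S,\ \sqrt{\log H\cdot\log\big(2+S/\sqrt{\log H}\big)},\ \log H\Big\}.$$

Our contributions, under the assumptions of Section 3, are as follows.

- We construct instances on which every learner pays $\kappa=e^{\Omega(\psi)}$. Selection is trivial on these instances, so a better discriminator cannot help. They use time-dependent transitions and a time-dependent behavior policy.
- We prove that ISW-BC with exact selection pays $\kappa=e^{\mathcal O(\psi)}$. This proves and strengthens Conjecture 1 of Li et al. (2023).
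- We show that $\kappa=\mathcal O(S^2)$ when the transitions, the policies and the selection rule are all time-independent.

*Table 1. Imitation gaps for a deterministic expert. The ISW-BC rows assume exact selection. The last row needs $\mu\ge2$ and large $S,H$. The constants $c,C>0$ are absolute.*

| | Imitation Gap |
|---|---|
| BC (Foster et al., 2024) | $\mathcal O\big(\frac{H\log\lvert\Pi\rvert}{N_{\mathrm E}}\big)$ |
| Tabular ISW-BC (Li et al., 2023) | $\mathcal O\big(\frac{SH^2}{N_{\mathrm E}+N_{\mathrm S}/\mu}\big)$ |
| ISW-BC, as conjectured there | $\widetilde{\mathcal O}\Big(H^2\sqrt{\frac{\log\lvert\Pi\rvert}{N_{\mathrm E}+N_{\mathrm S}/\mu}}\Big)$ |
| ISW-BC (Theorem 3) | $\mathcal O\big(\frac{H\log\lvert\Pi\rvert}{N_{\mathrm E}+N_{\mathrm S}/(\mu e^{C\psi})}\big)$ |
| Any learner, $\lvert\Pi\rvert=2$ (Theorem 2) | $\Omega\big(\frac{H}{1+N_{\mathrm E}+N_{\mathrm S}/(\mu e^{c\psi})}\big)$ |

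## 2. Related Work

The closest results in IL are those in Table 1. Our reduction from the imitation gap to a hitting probability is the Occam argument (Blumer et al., 1987), applied to whole trajectories in the spirit of Foster et al. (2024). Chang et al. (2021) use supplementary data to learn a model, with bounds polynomial in $H$. Sriraman et al. (2026) prove lower bounds exponential in $H$ for noisy demonstrations. In our setting the retained labels are clean.

Jia et al. (2025) first transferred trajectory-level errors under state-action coverage. They treat squared additive functionals and lose a factor $H^3$. We treat hitting events and determine the joint dependence on $S$ and $H$. In online reinforcement learning with time-independent dynamics, the first horizon-free bound was exponential in $S$ (Li, Wang & Yang, 2021) and was later made polynomial (Zhang et al., 2022). In our problem the exponential is necessary.

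The closest mathematical work is Sonin's barrier theorem (Sonin, 1987; 2008). It says that a bounded martingale with boundedly many values at each time admits deterministic thresholds that it crosses finitely often in expectation. We take from Sonin both the idea of a barrier and the picture of a Markov chain as colored liquid in vessels. Our Lemma 2 is a quantitative version, proved from scratch, and Theorem 2 shows that it is sharp up to the constant in the exponent. We know of no earlier sharp bound. Our construction borrows the principle of a counter-current heat exchanger. Its recursive reuse of storage is modeled on Bennett's (1989) reversible simulation.

## 3. Preliminary

**Markov Decision Process.** We consider an episodic MDP with $S$ states, finitely many actions, horizon $H\ge2$, transitions $P_h$, and unobserved rewards $r_h\in[0,1]$. Policies are Markov and may depend on $h$. We write $V(\pi)$ for the expected return and $d_h^\pi(s,a)$ for the state-action distribution at step $h$. The imitation gap of a learned policy $\widehat\pi$ is $\mathbb E[V(\pi^{\mathrm E})-V(\widehat\pi)]$. Logarithms are natural.

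**Supplementary Data.** The learner receives independent trajectories: $N_{\mathrm E}$ from the expert $\pi^{\mathrm E}$ and $N_{\mathrm S}$ from a behavior policy $\pi^\beta$. Their laws are $\mathbb P^{\mathrm E}$ and $\mathbb P^\beta$.

**Assumption 1.** *The expert is deterministic and belongs to a known finite class $\Pi$. The behavior policy is Markov, and $d_h^{\pi^{\mathrm E}}(s,a)\le\mu\,d_h^{\pi^\beta}(s,a)$ for all $(h,s,a)$.*

If an event has probability $p$ under $\mathbb P^{\mathrm E}$ and $q$ under $\mathbb P^\beta$, then

$$1-N_{\mathrm E}p-N_{\mathrm S}q\ \le\ \mathbb P(\text{no sampled trajectory is in the event})\ \le\ e^{-N_{\mathrm E}p-N_{\mathrm S}q}.\tag{1}$$

Li et al. (2023) draw the source of each trajectory at random and let $N_{\mathrm E},N_{\mathrm S}$ be the expected sizes. Inequality (1) and all our bounds also hold under that convention.

**ISW-BC.** Call $(s,a)$ an *expert pair* at step $h$ if $d_h^{\pi^{\mathrm E}}(s,a)>0$. ISW-BC maximizes $\sum w_h(s,a)\log\pi_h(a|s)$ over $\pi\in\Pi$. The sum runs over both datasets, and the weights are thresholded discriminator outputs.

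**Assumption 2 (Exact selection).** *The learner is given weights on the samples that are positive on expert pairs and zero on all other pairs.*

In Theorem 3 and Conjecture 1 of Li et al. (2023), the conditions on the features and the threshold serve to guarantee exactly this property.

## 4. The Exchange Rate of Supplementary Data

Call $\kappa>0$ *achievable* for $(S,H)$ if some learner guarantees

$$\mathbb E\big[V(\pi^{\mathrm E})-V(\widehat\pi)\big]\le\frac{H(1+\log|\Pi|)}{N_{\mathrm E}+N_{\mathrm S}/(\mu\kappa)}\tag{2}$$

for all sample sizes, on every instance with $S$ states and horizon $H$ that satisfies Assumptions 1 and 2. Let $\kappa^\star(S,H)$ be the infimum of the achievable values.

**Theorem 1.** *There are absolute constants $c,C,C_0>0$ such that, for all $S,H\ge C_0$,*

$$e^{c\,\psi(S,H)}\le\kappa^\star(S,H)\le e^{C\,\psi(S,H)}.$$

Proofs are in the Appendix. The formula has three main regimes.

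| Number of states | $\kappa^\star$ |
|---|---|
| $S\le\sqrt{\log H}$ | $e^{\Theta(S)}$ |
| $\log H\le S\le H$ | $e^{\Theta(\sqrt{\log S\,\log H})}$ |
| $S\ge H$ | $H^{\Theta(1)}$ |

**Remark 1.** *The factor is $H^{o(1)}$ whenever $S=H^{o(1)}$, and $\sup_H\kappa^\star(S,H)=e^{\Theta(S)}$. Taking $S=\lceil\log H\rceil$ shows that no polynomial in $S$ and $\log H$ is achievable.*

## 5. Bounding the Exchange Rate

### 5.1. Negative Result for Every Learner

**Theorem 2.** *Let $\gamma\ge2$ and $D\ge1$ be integers with $S\ge10\gamma D$ and $H\ge\gamma^{17D^2}$, and let $\mu\ge2$. For all $N_{\mathrm E},N_{\mathrm S}$ there are two instances satisfying Assumptions 1 and 2, with four actions, the same transitions, and the same class of two time-independent policies, such that every learner has*

$$\mathbb E\big[V(\pi^{\mathrm E})-V(\widehat\pi)\big]\ge\frac{H}{1296\,\big(1+N_{\mathrm E}+N_{\mathrm S}/(\mu\gamma^D)\big)}$$

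*on one of them. In both instances, the sampled expert pairs are exactly the samples with action $0$ or $1$.*

The one-dimensional feature $\phi=+1$ on actions $0,1$ and $\phi=-1$ on actions $2,3$ therefore separates the data. The learner may know this feature and the transitions.

The construction rests on a gadget. A *network* is a layered directed graph with nonnegative edge masses, conserved at every node outside the first and last layers. The mass of a node is the mass passing through it. The *width* is the largest size of a layer, and the *length* is the number of layers minus one.

There are two ways to traverse a network. A *routing* writes the edge masses as a sum of weighted paths from the first layer to the last. The *walk* is the Markov chain that leaves each node along an edge chosen in proportion to mass.

A *relay* is a network whose first and last layers each consist of a left and a right node of mass $1$, and which has a routing in which every path changes side. Its *leak* is the probability that the walk started on the left ends on the right. By conservation of mass, the opposite crossing has the same probability.

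**Lemma 1.** *For all integers $\gamma\ge2$ and $D\ge1$ there is a relay with leak at most $\gamma^{-D}/2$, width at most $5\gamma D+2$, and length at most $\gamma^{12D^2}-2$.*

The expert will follow one half of the routing, and the behavior policy will follow the walk. The behavior policy then covers every move of the expert, yet almost never crosses the relay. We place the only informative state behind relays.

### 5.2. Positive Result of ISW-BC

**Theorem 3.** *Under Assumptions 1 and 2, ISW-BC satisfies (2) with*

$$\kappa=\min\Big\{H,\ \inf_{D\in\mathbb N_+}110\,S\,H^{1/D}\,(1+3S/D)^{3D}\Big\}.$$

*In particular, $\kappa\le110\,Se^{9S}$ for every $H$.*

**Remark 2.** *The elementary case $\kappa\le H$, together with the trivial bound $H$ on the gap, already implies Conjecture 1 of Li et al. (2023). For a time-independent expert, one can take $\Pi$ to be all deterministic time-independent policies, so that $\log|\Pi|=S\log|\mathcal A|$. Theorem 3 then improves their tabular bound by a factor of order at least $H/(\kappa\log|\mathcal A|)$.*

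Consider the conditional probability that the behavior policy will still produce a sample refuting a given wrong policy. This is a supermartingale with at most $S$ values at each step. Coverage transfers only events about consecutive steps, so its maximal inequality does not transfer to the expert. Threshold crossings do transfer, and the next lemma provides thresholds that are rarely crossed.

**Lemma 2.** *Let $U_1,\dots,U_H$ be a $[0,1]$-valued supermartingale with $\mathbb EU_1=q$, such that each $U_h$ takes at most $S$ values. For every integer $D\ge1$ there are deterministic $t_1,\dots,t_H\le1/2$ with*

$$\mathbb P(U_1\ge t_1)+\sum_{h<H}\mathbb P(U_h<t_h,\ U_{h+1}\ge t_{h+1})\le108\,S\,H^{1/D}(1+3S/D)^{3D}\,q.\tag{3}$$

A heavy atom of $U_h$ cannot disperse quickly, so it keeps one of the $S$ values occupied for a long time. We choose the threshold by a nested search over $D$ time scales, avoiding at each scale the atoms that are heavy at that scale. All the scales share one budget of $S$ values.

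The exponential dependence on $S$ disappears when nothing depends on time.

**Proposition 1.** *Under Assumption 1, suppose that the transitions, $\pi^\beta$ and all policies in $\Pi$ are time-independent. Suppose also that the weights are positive exactly on the sampled pairs that are expert pairs at some step. Then ISW-BC satisfies (2) with $\kappa=37(S+1)^2$.*

## 6. Conclusion

With exact selection and a Markov behavior policy, one expert trajectory is worth $\mu e^{\Theta(\psi(S,H))}$ supplementary trajectories in the worst case. ISW-BC is optimal up to the constant in the exponent, and we have not determined that constant. Our upper bound does not cover behavior policies with memory or mixtures such as replay buffers. The expert in our lower bound is not reward-optimal, which the framework of Li et al. (2023) permits. We do not settle the case of optimal experts.

## References

Bennett, C. H. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4), 1989.

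Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Occam's razor. *Information Processing Letters*, 24, 1987.

Chang, J., Uehara, M., Sreenivas, D., Kidambi, R., and Sun, W. Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*, 2021.

Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

Jia, Z., Rakhlin, A., and Xie, T. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

Li, Y., Wang, R., and Yang, L. F. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.

Li, Z., Xu, T., Qin, Z., Yu, Y., and Luo, Z.-Q. How to improve imitation learning performance with sub-optimal supplementary data? *DMLR Workshop at ICML*, 2023.

Rajaraman, N., Yang, L. F., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

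Sonin, I. M. Theorem on separation of jets and some properties of random sequences. *Stochastics*, 21, 1987.

Sonin, I. M. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, 4, 2008.

Sriraman, V., Liu, P., Hsu, D., and Block, A. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

Zhang, Z., Ji, X., and Du, S. S. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.

## A. Proof of Results in Section 5.1

### A.1. Proof of Lemma 1

**Exchanges.** A *container* is a node that is carried from layer to layer. Fix a relay with leak $\epsilon$ and length $T$. An *exchange of size $w$* between two containers of mass at least $w$ has three stages:

1. One step splits off mass $w$ from each container.
2. The relay, scaled by $w$, acts on the two portions while all other mass waits.
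3. One step merges each output into the container on its side.

This takes $T+2$ steps and preserves the mass of every container. It has two further properties.

- **(E1)** In a routing we may choose which $w$ units leave each container, and these two portions change places.
- **(E2)** Start the walk from the node masses of the first layer, so that its measure at every node equals the node's mass. Then mass $w\epsilon$ of walkers crosses in each direction. Suppose that walkers marked by some earlier event form fractions $x$ and $x'$ of the two containers. By the Markov property, the net marked mass moved from the first to the second is $w\epsilon(x-x')$.

**Recursion.** At depth $0$, merge the two inputs into one node and split it evenly. This is a relay with leak $1/2$, width $2$ and length $2$.

Suppose that the relay of depth $D-1$ has leak $\epsilon\le\gamma^{-(D-1)}/2$. Put $b=4\gamma$ and $M=16\gamma^{D+1}$. We build a network with mass $M$ on each side and then rescale it by $1/M$.

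Let $C_0$ be the left input. Split the right input into containers $C_1,\dots,C_b$ of mass $1$ and a container $C_{b+1}$ of mass $M-b$. Run $M$ rounds. Each round performs exchanges of size $1$ on

$$(C_0,C_1),\ (C_1,C_2),\ \dots,\ (C_b,C_{b+1}),$$

in this order. Finally, let $C_0$ be the left output, and merge all other containers into the right output.

**Routing.** By (E1), in each round $C_0$ can send one of its original units all the way to $C_{b+1}$. The units in $C_1,\dots,C_b$ each move one place to the left. Let $C_{b+1}$ give up its original units first.

Over the $M$ rounds, $C_0$ sends away all its original units. It receives the $b$ units initially in $C_1,\dots,C_b$, followed by the $M-b$ original units of $C_{b+1}$. Hence every path changes side.

**Leak.** Mark the walkers that start on the left. In a given round, let $x_i$ be the marked fraction of $C_i$ at the start of the round. Let $J_i$ be the net marked mass moved from $C_i$ to $C_{i+1}$. By (E2),

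$$J_0=\epsilon(x_0-x_1),\qquad J_i=\epsilon(x_i+J_{i-1}-x_{i+1})\quad(1\le i\le b).$$

Summing these equations gives

$$(1-\epsilon)\sum_{i<b}J_i+J_b=\epsilon(x_0-x_{b+1})\le\epsilon.$$

Let $K_i$ be the sum of $J_i$ over all rounds. For $1\le i\le b$, the difference $K_{i-1}-K_i$ is the final marked mass of $C_i$, so it lies in $[0,1]$. Thus $K_i\ge K_b$ for all $i$, and $K_0\le K_b+b$. It follows that

$$K_b\le\frac{M\epsilon}{1+b(1-\epsilon)}\le\frac{2M\epsilon}{b}.$$

The new leak is

$$\frac{K_0}{M}\le\frac{2\epsilon}{b}+\frac bM\le\frac{\gamma^{-D}}4+\frac{\gamma^{-D}}4.$$

**Size.** Each level adds at most $b+2\le5\gamma$ to the width. The lengths satisfy $T_D=M(b+1)(T_{D-1}+2)+2$, so

$$T_D+2\le80\gamma^{D+2}(T_{D-1}+2)\le\gamma^{D+9}(T_{D-1}+2).$$

Since $T_0+2\le\gamma^2$, we obtain $T_D+2\le\gamma^{2+9D+D(D+1)/2}\le\gamma^{12D^2}$. ∎

### A.2. Proof of Theorem 2

Let $R=\gamma^D$. Use the relay of Lemma 1, whose leak is $\epsilon\le1/(2R)$. Set

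$$m=\frac1{54\,(1+N_{\mathrm E}+N_{\mathrm S}/(\mu R))},\qquad\alpha=\frac4{3\mu}\le\frac23,\qquad\nu=\frac{\alpha m}{2R}.$$

**The network.** We describe a network together with a routing whose paths are red or blue. Initially there are four containers:

- a source $O$ with $2R$ red units;
- a hub $Y$ with $2$ blue units;
- sinks $G_0,G_1$ with $R$ blue units each.

Repeat the following cycle $R$ times.

1. Exchange two red units of $O$ with the two blue units of $Y$. Call the resulting hub node a *gate*.
2. Split the gate into containers $Y_0,Y_1$, each holding one red unit.
3. For $a=0$ and then $a=1$, exchange the red unit of $Y_a$ with a blue unit of $G_a$.
4. Merge $Y_0$ and $Y_1$ into $Y$.

Afterwards all containers wait. Red mass leaves $O$ only toward a gate and never leaves a sink. So every path from the first layer to the last along edges carrying red mass visits exactly one gate. If it moves from that gate to $Y_a$, it ends in $G_a$.

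**The MDP.** Step $1$ has a single start state. The layers of the network occupy steps $2,\dots,H$. There is also an absorbing neutral state.

State names are reused across layers. All gates receive the name $\star$, which is used for nothing else. This needs at most $5\gamma D+10\le S$ states. The cycles end by step $2+4R\gamma^{12D^2}\le H/2$.

The actions are $0,1,2,3$, and they act as follows.

- At the start, actions $0,1$ lead to $O$ with probability $m$. Actions $2,3$ enter the first layer with probability $m'=\nu(2R+2)/(1-\alpha)\le3m$, in proportion to blue mass. All remaining probability goes to the neutral state.
- At a network node other than $\star$, actions $0,1$ follow an edge in proportion to red mass. Actions $2,3$ do so in proportion to blue mass. If that color is absent, the action leads to the neutral state.
- At $\star$, action $a\in\{0,1\}$ leads to $Y_a$ with probability $2/3$ and to $Y_{1-a}$ otherwise. Action $2+a$ leads to $Y_{1-a}$.

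**The two instances.** Let $z\in\{0,1\}$. The expert $\pi^z$ plays $z$ at $\star$ and $0$ elsewhere, and $\Pi=\{\pi^0,\pi^1\}$. All rewards are $1/2$, except at the $H'\ge H/2$ steps $h>H/2$. At those steps $G_z$ pays $1$ and $G_{1-z}$ pays $0$.

The behavior policy is defined as follows.

- At the start it plays $0$ with probability $\alpha$, and $2$ otherwise.
- At the neutral state it plays $0$.
- At a network node other than $\star$ it plays $0$ with probability equal to the node's red fraction, and $2$ otherwise.
- At $\star$ it plays $z$ with probability $3/4$, and $2+z$ otherwise.

From $\star$ it reaches $Y_0$ and $Y_1$ with probability $1/2$ each. Its states therefore follow the walk, and each network node has probability $\nu$ times its mass.

**Coverage and selection.** Let $f_h(s)$ be the red mass of a node. Consider the policy that plays $0$ away from $\star$ and is uniform on $\{0,1\}$ at $\star$. It visits each node with probability $mf_h(s)/(2R)=\nu f_h(s)/\alpha$.

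A trajectory of this policy visits $\star$ at most once. Hence the state probabilities of $\pi^z$ lie between $2/3$ and $4/3$ times these values, and they equal these values at $\star$. On the other hand,

$$d_h^{\pi^\beta}(s,0)=\nu f_h(s)\quad(s\ne\star),\qquad d_h^{\pi^\beta}(\star,z)=\tfrac34\nu f_h(\star).$$

The coverage ratio on the network is thus at most $4/(3\alpha)=\mu$. At the start and neutral states it is at most $1/\alpha\le\mu$.

The same formulas show that the behavior policy plays an action in $\{0,1\}$ only at expert pairs. Actions $2,3$ never form expert pairs. So the weights $\mathbb I[a\in\{0,1\}]$ satisfy Assumption 2 in both instances.

**The gate is rarely observed.** An expert trajectory visits $\star$ with probability $m$. A behavior trajectory that visits $\star$ must enter the network at $Y$, or cross an exchange from $O$ to $Y$, or cross one from some $G_a$ to $Y_a$. By (E2), this has probability at most

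$$\nu(2+4R\epsilon)\le4\nu=\frac{8m}{3\mu R}.$$

By (1), the data contain $\star$ with probability at most $3m(N_{\mathrm E}+N_{\mathrm S}/(\mu R))\le1/18$.

**The gap.** Write $V_z$ for the value in instance $z$. The expert has $V_z(\pi^z)=H/2+mH'/6$.

Every policy $\pi$ satisfies $V_0(\pi)+V_1(\pi)=H$. It also satisfies $V_z(\pi)\le H/2+3mH'/2$, because it enters the network with probability at most $3m$.

The two instances generate data by policies that differ only at $\star$. So each dataset avoiding $\star$ has the same probability in both. Averaged over $z$, the learner's value on such a dataset is exactly $H/2$. The average gap is therefore at least

$$\frac{mH'}6-\frac1{18}\cdot\frac{3mH'}2=\frac{mH'}{12}\ge\frac{mH}{24}.\qquad∎$$

## B. Proof of Results in Section 5.2

### B.1. Proof of Lemma 2

If $q=0$, take $t_h=1/2$. Otherwise put

$$n=\lfloor(1+3S/D)^D\rfloor\ge4,\qquad\ell=\frac1{2n+2},\qquad\Lambda=\lceil H^{1/D}\rceil,\qquad X_h=\lfloor U_h/\ell\rfloor.$$

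We call the elements of $[n]=\{1,\dots,n\}$ *cells*.

**Step 1: a clock.** Let $\Phi_h=\mathbb E[2U_h-U_h^2]\in[0,2q)$. For $h<h'$, the supermartingale property and $U_h\le1$ give $\mathbb E[U_h(U_h-U_{h'})]\le\mathbb E[U_h-U_{h'}]$. Hence

$$\mathbb E(U_{h'}-U_h)^2=\mathbb E[U_{h'}^2-U_h^2]+2\,\mathbb E[U_h(U_h-U_{h'})]\le\Phi_h-\Phi_{h'}.\tag{4}$$

In particular, $\Phi_h$ is nonincreasing.

For $0\le j\le D$, partition $[0,2q)$ into half-open *tiles* of length $e_j=2q\Lambda^{-j}$. A *block of level $j$* is a nonempty set of the form $\{h:\Phi_h\text{ lies in a given tile}\}$. Blocks are intervals of time, and each level refines the previous one.

**Step 2: heavy cells.** Call a cell $i$ *heavy* for a block of level $j$ if $\mathbb P(X_h=i)>e_j/\ell^2$ for some $h$ in the block. No cell is heavy at level $0$, since $\mathbb P(X_h\ge1)\le q/\ell$.

Suppose $i$ is heavy for a block, with witness $h$, and let $h'$ be any time in that block. By (4), $\mathbb P(|U_{h'}-U_h|\ge\ell)\le e_j/\ell^2$. So $X_{h'}\in\{i-1,i,i+1\}$ with positive probability.

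Since $X_{h'}$ takes at most $S$ values, at most $3S$ cells in total are heavy for the blocks containing any fixed time.

**Step 3: the thresholds.** We assign an interval of cells to every block. The block of level $0$ receives $[n]$. Suppose a block's parent has interval $I$. Delete from $I$ the $k$ cells of $I$ that are heavy for the block, and assign to the block a longest remaining run $I'$ of consecutive cells. Then

$$|I'|+1\ge\frac{|I|+1}{k+1}.$$

Call the block *active* if $k\ge1$. An inactive block keeps its parent's interval.

Along the blocks containing a fixed time, the deleted sets are disjoint. By Step 2, their sizes satisfy $k_1+\dots+k_D\le3S$. So at most $3S$ of these blocks are active. By the AM–GM inequality, the interval $I_D$ at level $D$ satisfies

$$|I_D|+1\ge\frac{n+1}{\prod_j(1+k_j)}\ge\frac{n+1}{(1+3S/D)^D}>1.$$

Choose a cell $i_h$ in the interval of the level-$D$ block containing $h$, and set $t_h=i_h\ell<1/2$.

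A block's interval contains no cell that is heavy for that block. Therefore, if $h$ lies in a block of level $j$ with interval $I$,

$$\mathbb P(X_h\in I)\le ne_j/\ell^2.\tag{5}$$

**Step 4: counting crossings.** Fix $h<H$. Let $j$ be the deepest level at which $h$ and $h+1$ share a block, and let $I$ be that block's interval. Then $i_h,i_{h+1}\in I$. A crossing means that $X_h<i_h$ and $X_{h+1}\ge i_{h+1}$.

If a crossing occurs with $X_{h+1}\notin I$, then $X_{h+1}>\max I\ge i_h>X_h$. This forces $U_{h+1}-U_h\ge\ell$. By (4), these events have total probability at most $2q/\ell^2$ over all $h$.

It remains to sum $\mathbb P(X_{h+1}\in I)$ over $h$. The blocks of levels greater than $j$ that contain $h+1$ all begin at $h+1$. There are two cases.

- *None of them is active.* Then $I$ is the interval of the level-$D$ block containing $h+1$. By (5) and $\Lambda^D\ge H$, these terms sum to at most $Hne_D/\ell^2\le2nq/\ell^2$.
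- *One of them is active.* Let $j'>j$ be the least active level. Then $I$ is the interval of the level-$(j'-1)$ block containing $h+1$. By (5), the term is at most $n\Lambda e_{j'}/\ell^2$. Charge it to the active block of level $j'$.

Each active block is charged at most once, namely at its first time. The tiles containing a given point are nested, so their blocks share a time. Hence each point lies in at most $3S$ tiles of active blocks, and these tiles have total length at most $6Sq$. The charged terms sum to at most $6Sn\Lambda q/\ell^2$.

Adding $\mathbb P(U_1\ge t_1)\le q/\ell$ and using $1/\ell\le2.5n$, the left side of (3) is at most

$$\Big(\frac1\ell+\frac{2+2n+6Sn\Lambda}{\ell^2}\Big)q\le54\,S\Lambda n^3q.$$

Finally, $\Lambda\le2H^{1/D}$. ∎

### B.2. Proof of Theorem 3

**Step 1: change of measure.** Let $B_1,\dots,B_H$ be any sets of state-action pairs. Let $p$ and $q$ be the probabilities, under $\mathbb P^{\mathrm E}$ and $\mathbb P^\beta$, that $(s_h,a_h)\in B_h$ for some $h$. We claim that

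$$p\le\mu\kappa q.\tag{6}$$

First, $p\le\sum_hd_h^{\pi^{\mathrm E}}(B_h)\le\mu Hq$.

For the other bounds, let $u_h(s)$ be the probability that $\pi^\beta$, started from $s$ at step $h$, visits $B_{h'}$ at some step $h'\ge h$. Put $U_h=u_h(s_h)$ and $U_{H+1}=0$. Since $\pi^\beta$ is Markov, $U_1,\dots,U_H$ is a supermartingale under $\mathbb P^\beta$. It has initial mean $q$ and at most $S$ values at each step.

By Assumption 1, the law of $(s_h,a_h,s_{h+1})$ under $\mathbb P^{\mathrm E}$ is at most $\mu$ times its law under $\mathbb P^\beta$. Decomposing by the last visit gives

$$q=\sum_h\mathbb E^\beta\big[\mathbb I[(s_h,a_h)\in B_h]\,(1-U_{h+1})\big].$$

Consequently,

$$\sum_h\mathbb P^{\mathrm E}\big((s_h,a_h)\in B_h,\ U_{h+1}<1/2\big)\le2\mu q.$$

Any other expert trajectory that visits the sets has $U_h\ge1/2$ for some $h\le H$. Such a trajectory either has $U_1\ge t_1$ or crosses the thresholds of Lemma 2. Each of these events depends on at most two consecutive states, so coverage applies to it. Hence

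$$p\le\mu\big(2q+\text{left side of (3)}\big),\tag{7}$$

with (3) evaluated under $\mathbb P^\beta$. Lemma 2 now gives (6).

**Step 2: generalization.** For $\pi\in\Pi$, let $B_h^\pi$ be the set of expert pairs at step $h$ with $\pi_h(a|s)<1$. Let $p_\pi,q_\pi$ be the corresponding hitting probabilities.

An expert trajectory that avoids these sets has the same probability under $\pi$ as under $\pi^{\mathrm E}$. Thus $V(\pi^{\mathrm E})-V(\pi)\le Hp_\pi$.

By Assumption 2, the expert attains the largest possible value, $0$, of the ISW-BC objective. So any maximizer $\widehat\pi$ gives probability $1$ to every retained sample. No sampled trajectory therefore visits the sets $B_h^{\widehat\pi}$. By (1) and a union bound,

$$\mathbb P\big(N_{\mathrm E}p_{\widehat\pi}+N_{\mathrm S}q_{\widehat\pi}>t\big)\le|\Pi|e^{-t}.$$

Integrating yields $\mathbb E[N_{\mathrm E}p_{\widehat\pi}+N_{\mathrm S}q_{\widehat\pi}]\le1+\log|\Pi|$. By (6), $q_{\widehat\pi}\ge p_{\widehat\pi}/(\mu\kappa)$, and (2) follows.

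Letting $D\to\infty$ gives $\kappa\le110\,Se^{9S}$. ∎

### B.3. Proof of Proposition 1

Let $B^\pi$ consist of the pairs that are expert pairs at some step and have $\pi(a|s)<1$. Step 2 of B.2 applies with $B_h^\pi=B^\pi$. Since nothing depends on time, $u_h(s)$ is now nonincreasing in $h$ for every $s$.

Divide $[1/4,1/2)$ into $S+1$ half-open intervals of length $\ell=1/(4S+4)$. Let $t_h$ be the upper endpoint of the lowest interval that contains no value $u_h(s)$.

Each sequence $u_h(s)$ passes each of the $S+2$ endpoints at most once. So $t_h$ changes at most $S(S+2)$ times. By Markov's inequality, each change contributes at most $4q$ to the left side of (3), and so does the initial term.

When $t_{h+1}=t_h$, a crossing requires a jump of at least $\ell$. By (4), these terms total at most $2q/\ell^2$. The left side of (3) is thus at most $36(S+1)^2q$. Now (7) gives $p\le37(S+1)^2\mu q$. ∎

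## C. Proof of Theorem 1

Write $L=\log H$, $y=S/\sqrt L$ and $g=\log(2+y)$, so that $\psi=\min\{S,\sqrt{Lg},L\}$.

**Upper bound.** Theorem 3 gives $\log\kappa\le L$ and $\log\kappa\lesssim S$. If $g>L$, then also $\log\kappa\le\sqrt{Lg}$.

Otherwise take $D=\lceil\sqrt{L/g}\,\rceil\le2\sqrt{L/g}$. Then $L/D\le\sqrt{Lg}$, and

$$\log(1+3S/D)\le\log(1+3y\sqrt g)\le4g.$$

Bernoulli's inequality gives $\log S\le D\log(1+3S/D)$. Substituting into Theorem 3 yields $\log\kappa\lesssim\sqrt{Lg}$.

**Lower bound.** Let $\sigma=S/10\ge2$, $\lambda=L/17\ge1$ and $y'=\sigma/\sqrt\lambda\asymp y$. Choose

$$\gamma=\big\lfloor\max\{2,\min\{y',e^\lambda\}\}\big\rfloor,\qquad D=\Big\lfloor\min\big\{\sigma/\gamma,\ \sqrt{\lambda/\log\gamma}\big\}\Big\rfloor.$$

Since $\gamma\le\sigma$ and $\log\gamma\le\lambda$, we have $D\ge1$. The size conditions of Theorem 2 hold by the choice of $D$.

Moreover, $\sigma/\gamma\ge\min\{\sigma/2,\sqrt\lambda\}$ and $\log\gamma\gtrsim\min\{g,\lambda\}$. Therefore

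$$D\log\gamma\gtrsim\min\{\sigma,\sqrt{\lambda\log\gamma}\}\gtrsim\psi.$$

Apply Theorem 2 with $\mu=2$, $N_{\mathrm E}=1$ and $N_{\mathrm S}=2\gamma^D$. Every learner has gap at least $H/3888$ on one of the two instances. An achievable $\kappa$ bounds that gap by $(1+\log2)H\kappa/\gamma^D$. Hence $\kappa^\star\ge\gamma^D/7000$.

Since $\psi\to\infty$ as $\min\{S,H\}\to\infty$, the constant $7000$ is absorbed when $C_0$ is large enough. ∎
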